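# THE BENTLER-WOODWARD PARTIALLING PROCEDURE AND THE EXACT CONVERGENCE THRESHOLD OF THE PRIMAL-DUAL ACTIVE SET METHOD FOR NONNEGATIVITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

The partialling procedure of Bentler and Woodward seeks the greatest lower bound to reliability by repeatedly exchanging Heywood variables. Its convergence was left open in 1981. The procedure is shown to contain the primal-dual active set method for strictly convex quadratic programs with nonnegativity constraints. The worst case of that method is then determined as a function of the condition number. It changes at

$$\kappa^*=\frac{4+\pi}{4-\pi}=8.319\ldots$$

The method always terminates when the condition number is at most $\kappa^*$. Under any fixed bound below $\kappa^*$ it needs $O(n)$ exchanges for $n$ variables. Under any fixed bound above $\kappa^*$ it can cycle or take exponentially many exchanges, and deciding whether it terminates is PSPACE-complete. The partialling procedure itself cycles on an open set of $4\times4$ covariance matrices. Its termination problem is PSPACE-hard even when the correlation matrix is arbitrarily close to the identity. For nonsingular covariance matrices, a single unconstrained analysis of split variables can replace it.

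Key words: reliability, minimum trace factor analysis, Heywood case, block principal pivoting, semismooth Newton method, discrete Hilbert transform.

## 1. Introduction

Let $\Sigma$ be a positive definite covariance matrix. Minimum trace factor analysis (MTFA) finds the diagonal matrix $\Theta$ of largest trace for which $\Sigma-\Theta$ is Gramian [Bentler, 1972]. Constrained minimum trace factor analysis (CMTFA) also requires the error variances $\theta_i$ to be nonnegative. It yields the greatest lower bound (g.l.b.) to reliability [Jackson & Agunwamba, 1977].

Bentler and Woodward [1980] proposed to solve the second problem through a sequence of problems of the first kind. We follow the account of ten Berge, Snijders and Zegers [1981, Section 4]. In each round a set $P$ of variables is partialled out, and MTFA is applied to the residual covariance matrix. Equivalently, one finds a matrix $T$, with rows $t_i'$ and any number of columns, that solves

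$$\text{minimize }\operatorname{tr}T'\Sigma T\quad\text{subject to } |t_i|=1\text{ for } i\notin P. \tag{1}$$

The rows in $P$ are determined from the others by regression, and the error variances are $\theta_i=(\Sigma TT')_{ii}$. Starting from $P=\emptyset$, the set $P$ is replaced by

$$\{i\in P: |t_i|\ge1\}\cup\{i\notin P:\theta_i<0\} \tag{2}$$

until it no longer changes. We call this the partialling procedure. Ten Berge et al. refuted a simpler scheme by a counterexample. For (2) they pointed out that a convergence proof was lacking and that the computations might be laborious.

The same rule is widely used in optimization. Suppose that a differentiable, strongly convex function $f$ is to be minimized over $z\ge0$. Let $z=z(P)$ minimize $f$ subject to $z_i=0$ for $i\notin P$, and put $w=w(P)=\nabla f(z)$. Then $w_i=0$ for $i\in P$. An *exchange* replaces $P$ by

$$\{i\in P: z_i\ge0\}\cup\{i\notin P:w_i<0\}. \tag{3}$$

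The method stops when $z\ge0$ and $w\ge0$, and $z$ is then optimal. This is the primal-dual active set method (PDAS), also known as block principal pivoting [Júdice & Pires, 1994]. For quadratic $f$ it is a semismooth Newton method [Hintermüller, Ito & Kunisch, 2002]. With safeguards added, it is a standard solver for nonnegative least squares [Kim & Park, 2011]. We study the rule (3) without safeguards.

If $f$ is $\lambda$-strongly convex and has a $\Lambda$-Lipschitz gradient, we call $\kappa=\Lambda/\lambda$ its condition number. For $f(z)=\frac12z'Qz+q'z$ this is the spectral condition number of $Q$. We shall use

$$\gamma=\frac{\kappa-1}{\kappa+1},\qquad c=\sqrt{1-\gamma^2},\qquad \rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{4}$$

The value $\kappa=\kappa^*$ corresponds to $\gamma=\pi/4$.

Global convergence of the PDAS is known for M-matrices and some of their perturbations [Hintermüller et al., 2002], and under conditions of diagonal dominance type [Kunisch & Rendl, 2003]. The best purely spectral condition known to us comes from Newton's method for the equation $x=B|x|+b$. Mangasarian [2009] proved convergence for $\|B\|<1/4$. Griewank, Bernt, Radons and Streubel [2015] and Bello Cruz, Ferreira and Prudente [2016] obtained $\|B\|<1/3$, which through $\|B\|=\rho(\kappa)$ means $\kappa<4$. Cycles have been found for P-matrices [Ben Gharbia & Gilbert, 2012], for a positive definite $Q$ [Curtis, Han & Robinson, 2015], and for nonsymmetric $B$ of norm slightly above $1/2$ [Griewank et al., 2015]. These results do not locate the boundary, nor do they say how complicated the method becomes beyond it.

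Section 2 collects four lemmas. Section 3 proves termination for $\kappa\le\kappa^*$ and a bound linear in $n$ for fixed $\kappa<\kappa^*$. Section 4 shows that under any larger bound the PDAS can carry out arbitrary space-bounded computations. Hardness results of this kind are known for the simplex method [Adler, Papadimitriou & Rubinstein, 2014; Fearnley & Savani, 2015]. Here the hardness begins exactly where guaranteed termination ends. Section 5 returns to the partialling procedure.

## 2. Some General Principles

For a vector $z$ we write $z=z^+-z^-$ for the decomposition into positive and negative parts. Lengths are Euclidean and matrix norms are spectral. Only in the equation $x=B|x|+b$ do the bars denote entrywise absolute values.

### *Lemma 2.1. A Gramian Matrix Identifies All Solutions of a Round*

Let $T$ be feasible for (1), and let $\Theta$ be diagonal with $\theta_i=0$ for $i\in P$. Suppose that $\Sigma-\Theta$ is Gramian and $(\Sigma-\Theta)T=0$. Then the minimizers of (1) are exactly the feasible matrices annihilated by $\Sigma-\Theta$, and all of them give the error variances $\theta_i$.

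*Proof.* Every feasible $\tilde T$ satisfies $\operatorname{tr}\tilde T'\Sigma\tilde T=\operatorname{tr}\tilde T'(\Sigma-\Theta)\tilde T+\operatorname{tr}\Theta$. The first term is nonnegative, and vanishes exactly when $\Sigma\tilde T=\Theta\tilde T$. □

This is the duality argument of ten Berge et al. [1981].

### *Lemma 2.2. The Discrete Hilbert Transform Defines a Useful Bilinear Form*

Let $m\ge2$, take indices modulo $m$, and define

$$a_j=\frac1m\cot\frac{(2j+1)\pi}{2m},\qquad \gamma_m=\frac1{2a_0}=\frac m2\tan\frac{\pi}{2m},\qquad c_m=\sqrt{1-\gamma_m^2}. \tag{5}$$

The numbers $\gamma_m$ decrease strictly from $\gamma_2=1$ to the limit $\pi/4$. For periodic sequences $u=(u_k)$ and $v=(v_k)$ of vectors, put

$$(Uu)_k=\sum_l a_{k-l}u_l,\qquad (Du)_k=u_k-u_{k-1},$$

$$\langle u,v\rangle=\sum_k u_k'v_k,\qquad [u,v]=\langle u,DUv\rangle .$$

The circulant matrix $U$ annihilates the constants, and its other eigenvalues have modulus one. There are positive numbers $h_{kl}$ such that

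$$[u,v]=\sum_{k<l}h_{kl}(u_k-u_l)'(v_k-v_l). \tag{6}$$

Moreover,

$$[u,v]\le\gamma_m^{-1}\langle u,v\rangle\quad\text{if } u,v\ge0, \tag{7}$$

$$[Uu,v]=\langle u,Dv\rangle,\qquad [Uu,Uu]=[u,u]. \tag{8}$$

*Proof.* Put $\omega_l=2\pi l/m$. Summing a geometric series gives

$$a_j=\frac1m\sum_{l=1}^{m-1}\left(-\mathrm i\,e^{\mathrm i\omega_l/2}\right)e^{\mathrm ij\omega_l}.$$

Thus the eigenvalues of $U$ are zero and the numbers $-\mathrm i e^{\mathrm i\omega_l/2}$. Hence $U'U$ is the projection on the sequences with sum zero. Circulants commute, so (8) follows.

We have $a_0>a_1>\dots>a_{m-1}=-a_0$ and $a_{-j-1}=-a_j$. The $(k,l)$ entry of $DU$ is $a_{k-l}-a_{k-l-1}$. Therefore $DU$ is symmetric, its rows sum to zero, its diagonal entries equal $2a_0=1/\gamma_m$, and its other entries are negative. Calling the latter $-h_{kl}$ gives (6) and (7). □

By (6), the form $[\cdot,\cdot]$ is symmetric and positive semidefinite, so the Schwarz inequality applies to it.

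### *Lemma 2.3. An Inequality for Periodic Sequences of Complementary Pairs*

Let $(z_k,w_k)$ be a sequence of period $m\ge2$ in which $z_k$ and $w_k$ have disjoint supports. Suppose that, for some $c\ge c_m$ and all $k,l$,

$$2(z_k-z_l)'(w_k-w_l)\ge c\left(|z_k-z_l|^2+|w_k-w_l|^2\right), \tag{9}$$

$$(z_k^-)'z_{k-1}^-=(w_k^-)'w_{k-1}^-=0. \tag{10}$$

Put

$$r_k^2=|z_k^-|^2+|w_k^-|^2,\qquad \beta_k=(w_k^-)'z_{k-1}^++(z_k^-)'w_{k-1}^+ .$$

Then

$$(c-c_m)\sum_k r_k^2\le2\sum_k\beta_k. \tag{11}$$

*Proof.* Let $(p,u)$ stand for either $(z^+,w^-)$ or $(w^+,z^-)$. By (8), (10) and (7),

$$[Uu,u]=\langle u,Du\rangle=\langle u,u\rangle\ge\gamma_m[u,u]. \tag{12}$$

The Schwarz inequality and (8) give $[Uu,u]\le[u,u]$, so that

$$\langle u,u\rangle\le[u,u]. \tag{13}$$

For $v=\gamma_mUu-u$ we obtain from (8) and (12)

$$[v,v]=(1+\gamma_m^2)[u,u]-2\gamma_m[Uu,u]\le c_m^2[u,u].$$

Since $u_k'p_k=0$, we also have $[v,p]=-\gamma_m\sum_k u_k'p_{k-1}-[u,p]$. Consequently,

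$$-2[u,p]\le c_m\big([u,u]+[p,p]\big)+2\sum_k u_k'p_{k-1}. \tag{14}$$

Let $N=[z^+,z^+]+[z^-,z^-]+[w^+,w^+]+[w^-,w^-]$. These four sequences are nonnegative and have disjoint supports. By (7), the bracket of any two different ones is nonpositive. It follows that

$$[z,z]+[w,w]\ge N,\qquad [z,w]\le-[z^+,w^-]-[w^+,z^-].$$

Sum (9) with the weights $h_{kl}$, and apply (14) to both choices of $(p,u)$. This gives

$$cN\le2[z,w]\le c_mN+2\sum_k\beta_k .$$

Finally, $N\ge\sum_k r_k^2$ by (13). □

Summing (9) with positive weights is a multiplier argument in the sense of Zames and Falb [1968], cf. Lessard, Recht and Packard [2016]. The particular weights in (6) make the result sharp.

### *Lemma 2.4. Nonsymmetric Sign Iterations Can Be Reproduced by the PDAS*

Let $B$ be any $n\times n$ matrix with $\|B\|<1$. For a diagonal matrix $S$ with entries $s_i=\pm1$, solve

$$x=By+b,\qquad y=Sx, \tag{15}$$

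and replace each $s_i$ by the sign of $x_i$. We call this the *sign iteration*. It is Newton's method for $x=B|x|+b$. Under the substitution

$$x=z-w,\qquad y=z+w,\qquad P=\{i:s_i=1\}, \tag{16}$$

its update is (3), which we also use to break ties.

Fix $\kappa$ and $\rho_0<\rho(\kappa)$. Suppose that $\|B\|\le\rho_0$ and that no entry of $x$ vanishes during the run from a given start. Then there is a quadratic problem in $2n+1$ variables on which the PDAS, started at $P=\emptyset$, reproduces this run after one preliminary exchange. Its Hessian has all eigenvalues in $(\kappa^{-1/2},\kappa^{1/2})$. For rational data the construction takes polynomial time.

*Proof.* Define

$$\hat B=\frac12\begin{pmatrix}B+B'&B-B'\\ B'-B&-B-B'\end{pmatrix},\qquad \hat b=\begin{pmatrix}b\\-b\end{pmatrix}.$$

This symmetric matrix maps $(y,y)$ to $(By,-By)$ and $(y,-y)$ to $(B'y,B'y)$. Hence $\|\hat B\|=\|B\|$. For the signs $(S,-S)$, the doubled version of (15) has the solution $(x,-x)$. The doubled iteration therefore copies the given one. By (16), its equation reads $w=Qz+q$ with

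$$Q=(I+\hat B)^{-1}(I-\hat B),\qquad q=-(I+\hat B)^{-1}\hat b .$$

The matrix $Q$ is symmetric. Its eigenvalues lie in the stated interval, with a margin that depends only on $\rho_0$ and $\kappa$.

It remains to arrange the start. Let $s$ be the vector of the $2n$ initial signs, put $v=q+s$, and introduce one more variable $z_0$:

$$f(z,z_0)=\tfrac12z'Qz+q'z+\tfrac12\left(z_0+\varepsilon v'z-\varepsilon^{-1}\right)^2 .$$

The gradient at the origin is $(-s,-\varepsilon^{-1})$. The first exchange thus produces the desired signs and puts $z_0$ in $P$. From then on the last term and its gradient vanish. The variable $z_0$ stays in $P$, because $z_0=\varepsilon^{-1}-\varepsilon v'z>0$ for small $\varepsilon$. As $\varepsilon\to0$ the Hessian tends to $\operatorname{diag}(Q,1)$. By Cramer's rule all vectors $z(P)$ have polynomially many digits, so an $\varepsilon$ with polynomially many digits suffices. □

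## 3. The Primal-Dual Active Set Method Below the Threshold

Multiplying $f$ by a positive constant does not affect the PDAS, so we may assume $\lambda\Lambda=1$. For any two points, the differences of the points and of their gradients satisfy

$$(\lambda+\Lambda)\,\Delta z'\Delta w\ge\lambda\Lambda|\Delta z|^2+|\Delta w|^2$$

[Nesterov, 2004, Theorem 2.1.12]. This is (9) with the constant $c$ of (4).

Now consider consecutive iterates $(z_{k-1},w_{k-1})$ and $(z_k,w_k)$. If an entry of $w_k$ is negative, its index is outside $P_k$. By (3), the same entry of $z_{k-1}$ is nonpositive and that of $w_{k-1}$ is nonnegative. Similarly, if an entry of $z_k$ is negative, the same entry of $w_{k-1}$ is nonpositive and that of $z_{k-1}$ is nonnegative. Thus every exchange satisfies (10) and has $\beta_k=0$.

*Theorem 1.* Let $f$ be a strongly convex function of $n$ variables with Lipschitz gradient and condition number $\kappa$. For every starting set the following statements hold.

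(a) A cycle of length $m$ is possible only if $\gamma\ge\gamma_m$. In particular, the PDAS terminates if $\kappa\le\kappa^*$.

(b) If $\kappa<\kappa^*$, the number of exchanges is at most $280\,n/(\pi/4-\gamma)$.

*Proof.* Along a cycle, $\beta_k=0$ and $r_k>0$ for all $k$. Lemma 2.3 therefore excludes $c>c_m$, that is, $\gamma<\gamma_m$. There are finitely many sets $P$, and $\gamma_m>\pi/4$ for every $m$. This proves (a).

For (b), let $(z^*,w^*)$ be the solution and define

$$d_k^2=\sum_{i\notin P_k}(z_i^*)^2+\sum_{i\in P_k}(w_i^*)^2 .$$

Comparing entries shows that $|z_k-z^*|^2+|w_k-w^*|^2\ge d_k^2+r_k^2$. On the other hand,

$$(z_k-z^*)'(w_k-w^*)=-z_k'w^*-w_k'z^*\le(z_k^-)'w^*+(w_k^-)'z^*\le r_kd_k. \tag{17}$$

Hence (9) gives $c(d_k^2+r_k^2)\le2r_kd_k$, so that

$$d_k\le2r_k/c,\qquad r_k\le2d_k/c. \tag{18}$$

Take the iterates from number $j$ through the final one, which is the solution, and continue this sequence periodically. Only the transition from the solution back to iterate $j$ is not an exchange. It satisfies (10), because the solution has no negative entries. By (17), its value of $\beta$ is at most $r_jd_j$. Put $c_*=(1-\pi^2/16)^{1/2}$, which exceeds every $c_m$. Then (11) and (18) give

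$$\sum_{k\ge j}d_k^2\le Kd_j^2,\qquad K=\frac{16}{c^3(c-c_*)}\le\frac{140}{\pi/4-\gamma}. \tag{19}$$

The numerical bound uses $c^3>c_*^3>0.237$ and

$$c-c_*=\frac{\pi^2/16-\gamma^2}{c+c_*}\ge0.485\,(\pi/4-\gamma).$$

Arrange the numbers $(z_i^*+w_i^*)^2$ as $v_1\ge\dots\ge v_n$. Put $V_i=v_i+\dots+v_n$ and $V_{n+1}=0$. Before termination, $d_k^2$ is positive by (18), and it is a sum of some of the $v_i$. Assign iterate $k$ to class $i$ if $V_{i+1}<d_k^2\le V_i$. In that case the sum includes one of $v_1,\dots,v_i$, and therefore

$$d_k^2\ge\max(v_i,V_{i+1})\ge V_i/2 .$$

Applying (19) to the first member of a class shows that the class has at most $2K$ members. There are $n$ classes. This completes the proof of Theorem 1.

The passage from geometric decay to a bound independent of the data is in the spirit of Ye's [2011] analysis of policy iteration. At $\kappa=\kappa^*$ exactly, we have proved termination but no polynomial bound.

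The proof uses $f$ only through (9). For the sign iteration, (9) is equivalent to $|\Delta x|\le\rho(\kappa)|\Delta y|$. Hence Newton's method for $x=B|x|+b$, with ties broken as in (3), terminates for every $B$, symmetric or not, with

$$\|B\|\le\rho(\kappa^*)=\frac{4-\sqrt{16-\pi^2}}{\pi}=0.4851\ldots$$

The next section shows that this constant is also the best possible.

## 4. The Primal-Dual Active Set Method Above the Threshold

The matrix $U$ that gave the upper bound also gives the worst examples. Circulant cycles have been used in a similar way for the heavy-ball method by Goujaud, Taylor and Dieuleveut [2023].

Let $m\ge3$, and let $\tau$ be slightly larger than $\gamma_m$. Subscripts now denote coordinates, taken modulo $m$, and $e_k$ is a coordinate vector. Consider the relation

$$z=Aw+(1-\tau a_0)\mathbf 1,\qquad A=\frac{I-\tau U'}{\sqrt{1-\tau^2}}. \tag{20}$$

By (16) it has the form $x=By+b$, with $B=(A-I)(A+I)^{-1}$. Put $\kappa_\tau=(1+\tau)/(1-\tau)$. The matrix $A$ is normal, and its eigenvalues lie in the disc with diameter $[\kappa_\tau^{-1/2},\kappa_\tau^{1/2}]$. The map $\zeta\mapsto(\zeta-1)/(\zeta+1)$ takes this disc to the disc of radius $\rho(\kappa_\tau)$ about zero. Thus

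$$\|B\|\le\rho(\kappa_\tau). \tag{21}$$

Say that the system is in *phase $k$* if $s_k=-1$ and all other signs are positive. Substitution in (20) shows that the solution then has $w=-\sqrt{1-\tau^2}\,e_k$ and

$$x_k=\sqrt{1-\tau^2},\qquad x_{k+1}=1-\frac{\tau}{\gamma_m},\qquad x_i=1-\tau a_0+\tau a_{k-i}\quad(i\ne k,k+1). \tag{22}$$

At $\tau=\gamma_m$ the last expression equals $\gamma_m(a_0+a_{k-i})>0$. For slightly larger $\tau$, only $x_{k+1}$ is negative, and so phase $k$ is followed by phase $k+1$.

Say that the system is *at rest* if all signs are positive. Then $x=(1-\tau a_0)\mathbf 1>0$, so it stays at rest.

We call this system a *clock*. Its single negative entry can be made as small as we please, so an arbitrarily weak signal can stop it.

*Theorem 2.* Fix $\kappa>\kappa^*$. Consider the PDAS, started at $P=\emptyset$, on strictly convex quadratic problems with rational data and condition number below $\kappa$.

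(a) For every $m$ with $\gamma_m<(\kappa-1)/(\kappa+1)$, some such problem in $2m+1$ variables leads to a cycle of length $m$.

(b) Deciding whether the method terminates is PSPACE-complete.

(c) For infinitely many $n$ there are such problems in $n$ variables on which the method terminates only after $2^{\Omega(n)}$ exchanges. The implied constant depends on $\kappa$.

*Proof.* For $m$ as in (a), take $\tau$ so close to $\gamma_m$ that $\kappa_\tau<\kappa$. All the sign conditions above are strict, so they survive a sufficiently close rational approximation of $B$ and $b$. Lemma 2.4 now gives (a).

The problem in (b) belongs to PSPACE, since one can carry out $2^n$ exchanges while storing only $P$ and a counter. For hardness, take a fixed deterministic Turing machine that uses linear space and has a PSPACE-complete acceptance problem. On an input of length $L$, a configuration can be coded by $O(L)$ bits, in such a way that each bit of the next configuration depends on boundedly many current bits. One bit, the *flag*, indicates acceptance. We construct a sign iteration that terminates if and only if the flag is ever set.

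*The clock.* Fix $m$ as in (a), a small rational $\eta>0$, and a rational clock whose negative entry is larger than $-\eta^2$ in every phase. Let $\xi_k$ be the value of $x_k$ in phase $k$. Since $c_m\ge1/2$, we may assume $\xi_k>1/4$. The linear form

$$\chi_k=\frac{x_k-y_k}{2\xi_k}$$

equals one in phase $k$, and equals zero whenever $s_k=1$.

*The gates.* Represent true and false by $+1$ and $-1$. Arrange $O(L)$ gates in $m$ layers on a ring, each layer taking its inputs from the preceding one. Layer $m-1$ holds a configuration. Layer 0 forms conjunctions of its literals, and layer 1 forms the disjunctions that give the next configuration. The remaining layers copy.

Each gate $g$ outputs the sign of an expression $\alpha_{g0}+\sum_j\alpha_{gj}s_j$ that has integer coefficients and never vanishes on inputs $\pm1$. Let $W$ bound the sum of the absolute coefficients of any gate. For each gate $g$ in layer $k$, add a coordinate with the equation

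$$x_g=\delta(1-\chi_k)+\varepsilon\Big(\delta\alpha_{g0}+\sum_j\alpha_{gj}y_j\Big), \tag{23}$$

where $0<\varepsilon\le1/(4W^2)$ and $0<\delta\le\eta$.

Suppose that every $\chi_k$ is zero or one. Since $|y_j|=|x_j|$, taking the maximum over the gates in (23) gives $|x_g|\le2\delta$. Hence

$$|x_g-\delta(1-\chi_k)|\le\frac{\delta}{2W}. \tag{24}$$

In phase $k$, every gate $j$ outside layer $k$ therefore has $x_j>0$ and $|y_j-\delta s_j|\le\delta/(2W)$. For a gate in layer $k$, the first term of (23) vanishes. The large parenthesis differs by at most $\delta/2$ from $\delta(\alpha_{g0}+\sum_j\alpha_{gj}s_j)$. Thus $x_g\neq0$, and the new signs of layer $k$ are the correct outputs for the current signs of layer $k-1$. Each revolution of the clock performs one step of the machine.

*The switch.* Add one last coordinate $h$, with

$$x_h=\eta(\chi_0-1)+\varepsilon y_{\rm flag}, \tag{25}$$

where the flag is read in layer $m-1$. To the right-hand side of the clock equation $x=By+b$, add

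$$-\eta\,(x_h+y_h)(I-BS_1)e_2, \tag{26}$$

where $S_1$ is the sign matrix of phase 1. This term is exactly zero as long as $s_h=-1$. In phase 0, $x_h$ has the sign of the flag. In the other phases and at rest, $x_h\le-\eta/2$.

*The run.* Start in phase 0, with $s_h=-1$, the initial configuration in layer $m-1$, and positive signs on the other gates. If the flag is never set, the clock runs forever.

Otherwise the run reaches phase 1 with $s_h=1$. The term (26) then changes the clock's vector $x$ by $-2\eta x_he_2$. This leaves all $\chi_k$ unchanged, so the estimates above remain valid. It raises the single negative entry $x_2$ by at least $\eta^2$, which makes it positive. In the next iteration the clock is at rest and $s_h=-1$. All gates now have $x_g>0$, and the run stops after at most one further update. In both cases no entry of $x$ ever vanishes.

*The norm.* The whole system has the form $x=B_0y+E_1x+E_2y+b_0$, where $B_0=\operatorname{diag}(B,0)$ and

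$$\|E_1\|,\ \|E_2\|\le4\eta+O\big(L(\delta+\varepsilon)\big).$$

It is thus a system (15) with matrix $(I-E_1)^{-1}(B_0+E_2)$. By (21), $\|B_0\|$ stays below $\rho(\kappa)$ by a fixed margin for all $\tau$ near $\gamma_m$. Choose first $\eta$, then the clock, both independently of the input. Then take $\delta$ and $\varepsilon$ to be sufficiently small multiples of $1/L$. The matrix now has norm at most some fixed $\rho_0<\rho(\kappa)$, and Lemma 2.4 gives (b).

For (c), apply the same construction to a machine that counts to $2^L$ and then accepts. The resulting problem has $O(L)$ variables. This completes the proof of Theorem 2.

Theorems 1(a) and 2(a) also identify the threshold for each cycle length $m\ge3$. It is $(1+\gamma_m)/(1-\gamma_m)$, which equals $7+4\sqrt3$ for $m=3$ and decreases to $\kappa^*$.

## 5. The Partialling Procedure and a Replacement

The convergence question of ten Berge et al. can be answered by hand. Consider

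$$\Sigma=\begin{pmatrix}8&10&10&10\\10&18&10&19\\10&10&14&9\\10&19&9&22\end{pmatrix}, \tag{27}$$

whose leading principal minors are 8, 44, 16 and 16. The procedure runs as follows, with $T$ a single column $t$.

| $P$ | $t'$ | Error variances | First three leading minors of $\Sigma-\Theta$ | Next $P$ |
|---|---|---|---|---|
| $\emptyset$ | $(1,1,-1,-1)$ | $(-2,-1,3,2)$ | $10,\ 90,\ 90$ | $\{1,2\}$ |
| $\{1,2\}$ | $(\frac{35}{22},\frac8{11},-1,-1)$ | $(0,0,-\frac2{11},\frac{14}{11})$ | $8,\ 44,\ 24$ | $\{1,3\}$ |
| $\{1,3\}$ | $(\frac56,1,-\frac23,-1)$ | $(0,\frac23,0,\frac23)$ | $8,\ \frac{116}3,\ 8$ | $\emptyset$ |

In each line $(\Sigma-\Theta)t=0$, the last entry of $t$ is nonzero, and the leading $3\times3$ block is positive definite. Hence $\Sigma-\Theta$ is Gramian, with null-space spanned by $t$. By Lemma 2.1, each round has been solved globally, and uniquely up to rotation. The procedure cycles. The relevant inequalities are strict, and $t$ and $\Theta$ vary continuously with $\Sigma$, so it cycles for all nearby covariance matrices as well.

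The matrix (27) was obtained from the quadratic example of Curtis et al. [2015] by the construction (28) below, followed by rescaling and reflection of two variables. The same construction transfers all of Section 4. Call a run of the partialling procedure *of split-half type* if its matrices $T$ are, up to rotation, single columns without zero entries that share one sign pattern.

*Theorem 3.* For positive definite covariance matrices the following statements hold.

(a) A run of split-half type terminates if some rescaling of the variables gives $\Sigma$ a condition number $\kappa\le\kappa^*$. If $\kappa<\kappa^*$, the bound of Theorem 1(b) applies.

(b) Fix $\kappa>\kappa^*$, and consider rational matrices that can be rescaled to condition number below $\kappa$ and whose runs are of split-half type. On this class the procedure can cycle, it can need $2^{\Omega(n)}$ rounds to terminate, and deciding termination is PSPACE-hard.

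(c) Without the restriction to split-half type, the three conclusions of (b) hold for rational covariance matrices whose correlation matrix is within any prescribed positive spectral distance of the identity.

In the instances constructed for (b) and (c), the run does not depend on the choice of minimizers in (1).

*Proof.* For (a), reflect variables so that the columns $t$ are positive. Each $t$ minimizes $t'\Sigma t$ subject to $t_i=1$ for $i\notin P$. With $z=t-\mathbf 1$, rule (2) is therefore rule (3) for $f(z)=\frac12(\mathbf 1+z)'\Sigma(\mathbf 1+z)$. Rule (3) is unaffected by a positive rescaling of the coordinates, so Theorem 1 applies.

For (b), take a problem $\frac12z'Qz+q'z$ constructed in Theorem 2. Introduce an extra variable, numbered 0, and define $\Sigma$ by

$$t'\Sigma t=u'Qu+2\varepsilon t_0\,q'u+\nu t_0^2,\qquad u=(t_1-t_0,\dots,t_n-t_0)', \tag{28}$$

with $\nu\ge1$. For small $\varepsilon>0$ this form is positive definite. Given $P\subseteq\{1,\dots,n\}$, let $z=z(P)$ and $w=w(P)$, and put

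$$t_0=1,\qquad t_i=1+\varepsilon z_i,\qquad \theta_0=\nu+\varepsilon^2q'z-\varepsilon\mathbf 1'w,\qquad\theta_i=\varepsilon w_i .$$

Differentiating (28) and using $z_iw_i=0$ gives $\Sigma t=\Theta t$. Choose $\varepsilon$ so small that, for every $P$, we have $t>0$, $\theta_0>0$, and $Q-\varepsilon\operatorname{diag}(w)$ positive definite. Then $\Sigma-\Theta$ is Gramian with null-space spanned by $t$, and Lemma 2.1 identifies $t$ as the solution of (1).

Variable 0 is never partialled out, and on the other variables (2) coincides with (3). Rescaling variable 0 by $\nu^{-1/2}$ gives a matrix that tends to $\operatorname{diag}(Q,1)$ as $\nu\to\infty$. By the eigenvalue bound in Lemma 2.4, its condition number is eventually below $\kappa$. As in that lemma, parameters with polynomially many digits suffice. This proves (b).

For (c), start from a matrix $\Sigma$ given by (b), and let $n$ now denote its order. Since $T=I$ is feasible in (1), every row of every minimizer satisfies

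$$|t_i|^2\le\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma). \tag{29}$$

Choose $M$ such that $4M^2$ exceeds this bound, and $\alpha$ such that $G=\alpha I-\Sigma$ is positive definite. Define a covariance matrix of order $3n$ by the positive definite form

$$t'\Sigma t+\big(t+M(u+v)\big)'G\big(t+M(u+v)\big)+\mu\left(u'u+v'v\right),\qquad\mu>0. \tag{30}$$

Let $P$ consist of original variables. In problem (1) for the new matrix, the last term of (30) contributes a constant. Every vector of length at most two is a sum of two unit vectors, if necessary after adding a column. By (29), the middle term can therefore be made zero for every minimizer $T$ of the original problem.

The new minimizers are thus exactly the old ones, extended so that the middle term vanishes. Its gradient then vanishes too. The original variables keep their error variances, and the new variables receive error variance $\mu>0$. The run is unchanged.

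In (30) the original variables have covariance matrix $\alpha I$. As $\mu\to\infty$, the variances of the new variables grow while all covariances between distinct variables stay fixed. The correlation matrix therefore tends to the identity, and polynomially many digits again suffice. This completes the proof of Theorem 3.

These are worst-case results, and they do not say how often cycles occur with empirical data. They do show that no bound $\kappa>1$ on the condition number of the correlation matrix makes partialling safe. Unless P = PSPACE, no polynomial-time test can decide for every covariance matrix whether it will terminate.

The purpose of partialling was to obtain the CMTFA solution from an MTFA program. This can be achieved with a single analysis.

*Theorem 4.* Let $\Sigma$ be the positive definite covariance matrix of $X_1,\dots,X_n$, and choose $R\ge1$ with $(2R-1)^2\ge\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma)$. Split each $X_i$ into the parts $RX_i$ and $(1-R)X_i$, and apply MTFA to the $2n$ parts. Then the error variances of the two parts of $X_i$ add up to the CMTFA error variance of $X_i$.

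*Proof.* We use two results of ten Berge et al. [1981, Theorems 2 and 3 and their proofs], valid for any covariance matrix. A global minimizer of $\operatorname{tr}T'\Sigma T$ over matrices with unit rows satisfies $\Sigma T=\Theta T$, where $\Theta$ holds the MTFA error variances. A global minimizer over matrices with rows of length at least one satisfies $\Sigma T=\Delta T$, where $\Delta$ holds the CMTFA error variances $\delta_i$, and it has $|t_i|=1$ whenever $\delta_i>0$.

Let $u_i$ and $v_i$ be the unit rows assigned to the two parts of $X_i$. The objective for the split variables equals $\operatorname{tr}T'\Sigma T$, with $t_i=Ru_i+(1-R)v_i$. This vector ranges over all vectors with length in $[1,2R-1]$. The bound (29) also holds for minimizers over rows of length at least one. Hence a minimizer for the split variables yields such a minimizer $T$.

Row $i$ of $\Sigma T$ is then $\delta_it_i'$. The two MTFA error variances are $R\delta_it_i'u_i$ and $(1-R)\delta_it_i'v_i$. Their sum is $\delta_i|t_i|^2=\delta_i$. This completes the proof of Theorem 4.

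Splitting leaves the total score unchanged. Bentler's lower bound for the split test is therefore the g.l.b. of the original test.

## REFERENCES

Adler, I., Papadimitriou, C. & Rubinstein, A. On simplex pivoting rules and complexity theory. *Integer Programming and Combinatorial Optimization*, 2014, 13–24.

Bello Cruz, J. Y., Ferreira, O. P. & Prudente, L. F. On the global convergence of the inexact semi-smooth Newton method for absolute value equation. *Computational Optimization and Applications*, 2016, *65*, 93–108.

Ben Gharbia, I. & Gilbert, J. C. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 2012, *134*, 349–364.

Bentler, P. M. A lower-bound method for the dimension-free measurement of internal consistency. *Social Science Research*, 1972, *1*, 343–357.

Bentler, P. M. & Woodward, J. A. Inequalities among lower bounds to reliability: With applications to test construction and factor analysis. *Psychometrika*, 1980, *45*, 249–267.

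Curtis, F. E., Han, Z. & Robinson, D. P. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 2015, *60*, 311–341.

Fearnley, J. & Savani, R. The complexity of the simplex method. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015, 201–208.

Goujaud, B., Taylor, A. & Dieuleveut, A. *Provable non-accelerations of the heavy-ball method.* arXiv:2307.11291, 2023.

Griewank, A., Bernt, J.-U., Radons, M. & Streubel, T. Solving piecewise linear systems in abs-normal form. *Linear Algebra and its Applications*, 2015, *471*, 500–530.

Hintermüller, M., Ito, K. & Kunisch, K. The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, 2002, *13*, 865–888.

Jackson, P. H. & Agunwamba, C. C. Lower bounds for the reliability of the total score on a test composed of non-homogeneous items: I. Algebraic lower bounds. *Psychometrika*, 1977, *42*, 567–578.

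Júdice, J. J. & Pires, F. M. A block principal pivoting algorithm for large-scale strictly monotone linear complementarity problems. *Computers & Operations Research*, 1994, *21*, 587–596.

Kim, J. & Park, H. Fast nonnegative matrix factorization: An active-set-like method and comparisons. *SIAM Journal on Scientific Computing*, 2011, *33*, 3261–3281.

Kunisch, K. & Rendl, F. An infeasible active set method for quadratic problems with simple bounds. *SIAM Journal on Optimization*, 2003, *14*, 35–52.

Lessard, L., Recht, B. & Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016, *26*, 57–95.

Mangasarian, O. L. A generalized Newton method for absolute value equations. *Optimization Letters*, 2009, *3*, 101–108.

Nesterov, Y. *Introductory lectures on convex optimization.* Boston: Kluwer, 2004.

ten Berge, J. M. F., Snijders, T. A. B. & Zegers, F. E. Computational aspects of the greatest lower bound to the reliability and constrained minimum trace factor analysis. *Psychometrika*, 1981, *46*, 201–213.

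Ye, Y. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011, *36*, 593–603.

Zames, G. & Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968, *6*, 89–108.
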